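# How Many Knots Can the Data Detect? An $n^{4/3}$ Threshold for the Random B-spline Series Prior in Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the prior of Das and Ghosal for simultaneous linear quantile regression, in which two monotone splines with $k$ knot intervals have independent Dirichlet spacings. We ask how large $k$ can be before a sample of size $n$ from the prior becomes indistinguishable from uniform noise. For a histogram the answer is of order $n^2$. Here it is of order $n^{4/3}(\log n)^{2/3}$ if the predictor has a bounded density, and for an arbitrary design its exact order is given by an energy integral. We use this to decide which priors on $k$ give strong posterior consistency. Every prior of infinite support is consistent at every regular truth other than the uniform density. At the uniform density we obtain a necessary and sufficient tail condition. As an application, we find a prior that is inconsistent for a continuous predictor and becomes consistent when the predictor is rounded.

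## 1 Introduction

When the number of basis functions in a regression model is unknown, a Bayesian puts a prior on it and lets the marginal likelihood decide. One expects a model with far too many basis functions to be rejected. However, a draw from a very large model may oscillate so quickly that a sample from it looks like pure noise. The marginal likelihood then imposes no penalty at all. The model size at which this begins determines which priors are safe.

Linear quantile regression goes back to Koenker and Bassett (1978). Tokdar and Kadane (2012) represented non-crossing quantile lines by two monotone curves and used Gaussian process priors. Yang and Tokdar (2017) treated several predictors. Das and Ghosal (2016) expanded the two curves in B-splines, gave the coefficient spacings uniform Dirichlet priors, and averaged over the number $k$ of knot intervals. Using Schwartz (1965) and an argument of Hjort and Walker (2009), they obtained weak consistency for any prior on $k$ of full support.

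Weak consistency does not control densities. For hierarchical priors, the usual sufficient conditions for strong consistency ask for exponential or lighter tails on the model size (Barron, Schervish and Wasserman, 1999; Walker, 2004; Shen and Ghosal, 2015). The closest work without this restriction concerns binary regression. Diaconis and Freedman (1993) showed that, for dyadic step functions, slowly decreasing model weights cause inconsistency at the constant function $1/2$. Coram and Lalley (2006) allowed random jump locations and proved consistency at every function other than $1/2$. With fixed bins the marginal likelihood factorizes, and detection depends on two observations sharing a bin. This gives the birthday threshold $k\asymp n^2$ (compare Paninski, 2008).

For the quantile regression prior the bins are strips between random lines, and nothing factorizes. The lines are about $1/k$ apart and have slopes of order $k^{-1/2}$. Heuristically, two points whose predictors differ by $u$ share a strip with probability about $(1+\sqrt k\,u)^{-1}$, provided their responses are within $(1+\sqrt k\,u)/k$. Summing the squared probability over pairs suggests a threshold that depends on the design. Theorem 1, our main result, proves this without logarithmic loss for every design. Theorem 2 is the counterpart of the Coram–Lalley theorem. Theorem 3 settles the exceptional truth.

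The proof uses the second moment method (Ingster and Suslina, 2003), in the two-replica form familiar from directed polymers (Bolthausen, 1989). It also uses a corrector in the manner of Gordin (1969), an inequality of Bercu and Touati (2008), Gaussian linearization as in Rudelson and Vershynin (2013), and the moment argument of Khas'minskii (1959).

## 2 Model Assumptions

The observations $(X_i,Y_i)$, $i\le n$, are independent and identically distributed on $[0,1]^2$. The predictor has an arbitrary distribution $G$. The conditional quantile function is
$$Q(\tau|x)=x\xi_1(\tau)+(1-x)\xi_2(\tau),\tag{1}$$
where $\xi_1,\xi_2$ are increasing bijections of $[0,1]$. Write $F(y|x)$ for its inverse, $\dot Q=\partial Q/\partial\tau$, and $f=1/\dot Q(F(y|x)|x)$ for the conditional density. Let $P_f$ be the law of one observation.

The uniform density $f\equiv1$ has law $P_0$, and $\mathbb E_0$ denotes expectation under $P_0^n$. This is the null hypothesis that the predictor has no effect and the response has been transformed by its true distribution function.

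Put $\|f-f_*\|_1=\iint|f-f_*|\,dy\,dG$. The posterior is *consistent* at $f_*$ if the posterior probability of $\|f-f_*\|_1>\epsilon$ tends to zero in probability for each $\epsilon>0$.

Positive constants $c,C$ may change from line to line. In Section 3, Theorem 1 and the Appendix they depend only on the spline degree.

## 3 Regression with Spline

Fix the degree $m\ge2$ and put $N=k+m-1$. Let $B_0,\dots,B_N$ be the B-splines of degree $m$ on the knots $i/k$, with the end knots repeated. Set
$$\xi_1=\sum_{j=0}^N\theta_jB_j,\qquad \xi_2=\sum_{j=0}^N\phi_jB_j,$$
with both coefficient sequences increasing from $0$ to $1$. Under the prior $\Pi_k$, their two vectors of spacings are independent and Dirichlet$(1,\dots,1)$. The full prior is $\Pi=\sum_k\pi_k\Pi_k$.

We use three standard facts (de Boor, 2001).

- The identity function has coefficients $0=\zeta_0<\dots<\zeta_N=1$, with $|\zeta_j-j/N|\le C/k$.
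- The derivative $\xi_1'(\tau)$ is a convex combination of the ratios $(\theta_j-\theta_{j-1})/(\zeta_j-\zeta_{j-1})$ for which $|\zeta_j-\tau|\le C/k$.
- For all real $b_j$, we have $c\max|b_j|\le\|\sum b_jB_j\|_\infty\le\max|b_j|$.

### 3.1 Marginal Likelihood and the Critical Value of $k$

The marginal likelihood
$$M_{n,k}=\int\prod_{i=1}^nf(Y_i|X_i)\,d\Pi_k(f)$$
is the density of the prior predictive law with respect to $P_0^n$. For real $k\ge1$ define
$$I_k=\iint\frac{dG(x)\,dG(x')}{1+\sqrt k\,|x-x'|},\qquad \lambda_{n,k}=\frac{n^2I_k}{k}.\tag{2}$$
Note that $I_k$ is nonincreasing, $\sqrt kI_k$ is nondecreasing, and $I_k\ge1/(2\sqrt k)$. For $n\ge2$, let $k_n$ be the solution of $\lambda_{n,k}=1$.

Let $\mathcal D_r$ be the partition of $[0,1]$ into $2^r$ equal intervals. Put $p_r=\sum_{J\in\mathcal D_r}G(J)^2$ and $r_k=\lfloor\log_2\sqrt k\rfloor$. Then
$$\sqrt k\,I_k\asymp\sum_{r=0}^{r_k}2^rp_r.\tag{3}$$
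Indeed, $\sum_{r\le r_k}2^r1\{|x-x'|\le2^{-r}\}\asymp\min(\sqrt k,|x-x'|^{-1})$, and the $G\times G$-probability of $|x-x'|\le2^{-r}$ lies between $p_r$ and $3p_r$.

Thus $k_n\asymp n^{4/3}(\log n)^{2/3}$ if $G$ has a bounded density, and $k_n\asymp n^2$ if $G$ has an atom.

### 3.2 Random Walk Representation

Put $E_j^1=N(\theta_j-\theta_{j-1})$ and $E_j^2=N(\phi_j-\phi_{j-1})$, and let
$$e_j(x)=xE_j^1+(1-x)E_j^2,\qquad S_j(x)=\sum_{l\le j}e_l(x).$$
Call the law under which all $E_j^\iota$ are independent standard exponentials the *free law*. The prior is the free law conditioned on $S_N(0)=S_N(1)=N$. It is invariant under reversal of the increments, which reflects $y$ to $1-y$.

Let $g_j$ be the Gamma$(j,1)$ density. Since $g_{N-j}\le Cg_N(N)$ for $j\le3N/4$, we have:

**(B)** The $\Pi_k$-law of any $3N/4$ or fewer of the pairs $(E_j^1,E_j^2)$ has density at most $C$ with respect to the free law.

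On the $i$th knot interval, $S_{i-1}(x)\le NQ(\tau|x)\le S_{i+m-1}(x)$. Hence, with $\nu_x(v)=\max\{j:S_j(x)\le v\}$,
$$|kF(y|x)-\nu_x(Ny)|\le m.\tag{4}$$

Call $i$ *interior* if $m\le i\le k-m+1$. For such $i$ and $\tau=(i-1+u)/k$, $0\le u\le1$,
$$NQ(\tau|x)=S_{i-1}(x)+\sum_{s=0}^{m-1}e_{i+s}(x)\,a_s(u).\tag{5}$$
Here $a_s(u)=\int_0^{u+m-1-s}\mathcal B$, where $\mathcal B$ is the cardinal B-spline of degree $m-1$ on $[0,m]$. In particular $0\le a_s\le1$, $a_0\ge1/2$ and $\sum_s a_s'=1$.

## 4 Large-sample Properties

### 4.1 The Detection Threshold

**Theorem 1.** *Let $G$ be arbitrary.*

*(a) For each $\epsilon>0$ there is $\delta=\delta(m,\epsilon)>0$ such that $\lambda_{n,k}\le\delta$ implies $\mathbb E_0|M_{n,k}-1|\le\epsilon$.*

*(b) For each $n$ and real $K\ge1$ there is an event $\mathcal R$ such that*
$$P_0^n(\mathcal R)+\max_{K\le k\le2K}\mathbb E_0[M_{n,k}1_{\mathcal R^c}]\le C\exp\{-c\min(\lambda_{n,K},K)^{1/5}\}.$$

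The proof is in the Appendix. Consequently, when $k\to\infty$, the total variation distance between the prior predictive law and $P_0^n$ tends to $0$ if $k/k_n\to\infty$, and to $1$ if $k/k_n\to0$.

### 4.2 Non-uniform Truth

**Theorem 2.** *Let $f_*$ arise from (1), with curves that have positive continuous derivatives on $[0,1]$. Suppose that $\|f_*-1\|_1>0$ and that $\pi_k>0$ for infinitely many $k$. Then the posterior is consistent at $f_*$, almost surely.*

*Proof.* Fix $\epsilon>0$. We first treat $k\le\delta n$, by an argument that also applies to $f_*\equiv1$.

Let $f$ come from the $k$th model, with $\|f-f_*\|_1>\epsilon$. Put $T(x,\tau)=(x,Q(\tau|x))$ and $p=(f_*\circ T)\dot Q$. Then
$$(P_f-P_{f_*})(TU)=\int_U(1-p)\,d\tau\,dG,\qquad \int(1-p)_+\,d\tau\,dG>\epsilon/2.$$

Cut the $(x,\tau)$ square into $R\times Rk$ equal rectangles. Let $s_i$ be the maximum of $\xi_1'+\xi_2'$ on the $i$th knot interval. Norms on polynomials of degree less than $m$ are equivalent. Hence $\sum s_i\le Ck$, and on a rectangle belonging to the $i$th interval the oscillations of $\dot Q$ and $Q$ are at most $Cs_i/R$ and $C/R$.

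Since $f_*$ is uniformly continuous, for large $R=R(\epsilon,f_*)$ the function $p$ is within $\epsilon/16$ in $L^1$ of a function constant on the rectangles. So some union $U$ of rectangles has $\int_U(1-p)\ge3\epsilon/8$.

The set $TU$ is a union of trapezoids, determined by $U$ and the numbers $\xi_\iota(j/(Rk))$. Enlarge each trapezoid by rounding these numbers outward to a grid of mesh $1/(R'Rk)$. For large $R'$ this adds $P_{f_*}$-mass at most $2\|f_*\|_\infty/R'\le\epsilon/8$. The resulting set $A$ satisfies $(P_f-P_{f_*})(A)\ge\epsilon/4$. There are $2^{R^2k}$ choices of $U$, and the rounded sequences are monotone, so $A$ belongs to a fixed family of at most $e^{Ck}$ sets.

For small $\delta$, Hoeffding's inequality and a union bound now give a test with exponentially small errors against all such $f$ with $k\le\delta n$. By Fubini's theorem and the Borel–Cantelli lemma, almost surely for large $n$,
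$$\sum_{k\le\delta n}\pi_k\int_{\|f-f_*\|_1>\epsilon}\prod_{i=1}^n\frac f{f_*}(Y_i|X_i)\,d\Pi_k\le e^{-cn}.\tag{6}$$

For $k>\delta n$, choose $A=J\times[0,y]$ with $|P_{f_*}(A)-P_0(A)|=3\kappa>0$. The coefficients are uniform order statistics. So the Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup|F(y|x)-y|\le\kappa$, except with $\Pi_k$-probability $Ce^{-ck}$. A test based on the frequency of $A$ then bounds the sum over $k>\delta n$ by $e^{-cn}$ as well.

Finally, take a large $k$ with $\pi_k>0$, and coefficients near the values of the true curves at the points $\zeta_j$. The derivatives are then uniformly close to the true ones. Thus $\Pi(\sup|\log(f/f_*)|\le\eta)>0$ for every $\eta>0$, and the posterior denominator exceeds $e^{-2\eta n}$ for large $n$. Taking $2\eta<c$ completes the proof. ∎

### 4.3 Uniform Truth

Let $k_0$ be the least $k$ with $\pi_k>0$, and let $d=2(k_0+m-2)$ be the dimension of that model. Put
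$$\bar\pi(t)=\sum_{k>t}\pi_k,\qquad \rho_n=n^{d/2}\,\bar\pi(k_n).$$

**Theorem 3.** *Suppose that $G$ is not a point mass, that $\bar\pi(t)\le C\bar\pi(2t)$ for $t\ge1$, and that the data come from $P_0$.*

*(a) The posterior is consistent if and only if $\rho_n\to0$. In that case $\Pi(k=k_0\mid\text{data})\to1$ in probability.*

*(b) There is $\epsilon_0>0$ such that, if $\rho_n\to\infty$, then for every $\delta_n\to0$,*
$$\Pi(\|f-1\|_1>\epsilon_0,\ k>\delta_nk_n\mid\text{data})\to1\quad\text{in probability}.$$

*Proof.* Put $\eta=1/(2d+4)$.

*The smallest model.* The coefficient vectors within $n^{-1/2}$ of those of the identity have prior mass at least $cn^{-d/2}$. For them $\sup|f-1|\le Cn^{-1/2}$. The average of the log-likelihood over this set therefore has bounded mean and variance. By Jensen's inequality, $n^{d/2}M_{n,k_0}$ is bounded away from zero in probability.

*Models with $k\le n^\eta$.* Consider the sets $\{x\in J,\ y\le l(x)\}$, with $J$ an interval and $l$ affine. Let $\mathcal A$ be the event that all their empirical frequencies are within $T/\sqrt n$ of their $P_0$-probabilities. They form a Vapnik–Chervonenkis class, so $\inf_nP_0^n(\mathcal A)\to1$ as $T\to\infty$.

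Let $\Delta=\max_\iota\sup_\tau|\xi_\iota(\tau)-\tau|$. For $l=Q(\tau|\cdot)$, the $P_f$- and $P_0$-probabilities of such a set differ by $\int_J(\tau-l)\,dG$. As $G$ is not a point mass, this has modulus at least $c\Delta$ for suitable $J$ and $\tau$. Hence
$$P_f^n(\mathcal A)\le2\exp\{-2(c\sqrt n\Delta-T)_+^2\}.$$
Each coefficient vector has density $(N-1)!$, so $\Pi_k(\Delta\le u)\le(Cku)^{d'}$ for every $0<d'\le2(N-1)$. Integrating,
$$\mathbb E_0[M_{n,k}1_{\mathcal A}]\le C_{T,d'}(k/\sqrt n)^{d'}.$$
Take $d'=d$ for $k=k_0$ and $d'=d+2$ for larger $k$. This gives
$$M_{n,k_0}=O_P(n^{-d/2}),\qquad \sum_{k_0<k\le n^\eta}\pi_kM_{n,k}=o_P(n^{-d/2}).\tag{7}$$

*Models with $k>n^\eta$.* Put $K_j=2^{-j}k_n$, so that $\lambda_{n,K_j}\ge2^j$ and $\bar\pi(K_j)\le C^j\bar\pi(k_n)$. Fix $j_0$ and apply Theorem 1(b) for each $j>j_0$ with $2K_j>n^\eta$. The union of the events $\mathcal R$ has probability at most $C\sum_{j>j_0}e^{-c2^{j/5}}+o(1)$. Off this union, the sum of $\pi_kM_{n,k}$ over $n^\eta<k\le K_{j_0}$ has expectation at most
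$$\bar\pi(k_n)\sum_{j>j_0}C^je^{-c2^{j/5}}+o(n^{-d/2}).\tag{8}$$
The sum over $k>K_{j_0}$ has expectation at most $C^{j_0}\bar\pi(k_n)$. Therefore
$$\sum_{k>n^\eta}\pi_kM_{n,k}=O_P(\bar\pi(k_n))+o_P(n^{-d/2}).\tag{9}$$

Conversely, $\lambda_{n,k}\le1/A$ for $k>Ak_n$ and $A\ge1$. Theorem 1(a) and Markov's inequality give
$$\sum_{k>Ak_n}\pi_kM_{n,k}\ge\tfrac12\bar\pi(Ak_n)\ge c_A\bar\pi(k_n),\tag{10}$$
with probability tending to one as $A\to\infty$, uniformly in $n$.

*Distance from the truth.* Let $\bar x=\int x\,dG$. By Jensen's inequality,
$$\|f-1\|_1=\iint|1-\dot Q|\,d\tau\,dG\ge\int|1-\dot Q(\tau|\bar x)|\,d\tau.$$
If the $2m$ increments in (5) are all at most $1/2$, then $\dot Q\le1/2$ on that knot interval. Apply (B) and Hoeffding's inequality to every $m$th interior interval in the first half. This yields $\Pi_k(\|f-1\|_1\le\epsilon_0)\le Ce^{-ck}$ for some $\epsilon_0>0$. With (7), it follows that
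$$\int_{\|f-1\|_1\le\epsilon_0}\prod_if(Y_i|X_i)\,d\Pi=O_P(n^{-d/2}).\tag{11}$$

If $\rho_n\to0$, then (7), (9) and the lower bound on $M_{n,k_0}$ show that the posterior selects $k_0$. Consistency follows from (6).

Suppose instead that $\rho_n$ is bounded below along a subsequence. The contribution of the ball $\|f-1\|_1\le\epsilon_0$ to the sum in (10) is $o_P(n^{-d/2})$. So (10) and (11) keep the posterior odds against the ball bounded below in probability, and consistency fails.

If $\rho_n\to\infty$, these odds diverge. Moreover, (7), (8) and (10), with $j_0$ arbitrarily large, exclude $k\le\delta_nk_n$. ∎

The proof of sufficiency works with any doubling majorant of $\bar\pi$. It therefore also covers geometric and Poisson priors.

## 5 Application to the Quadratic and Cubic Spline Procedures

Let $\pi_k\asymp k^{-1-a}$ for $k\ge k_0$, with $a>0$. Das and Ghosal start their quadratic procedure (QSSQR) at $k_0=3$ and their cubic procedure (CSSQR) at $k_0=5$. These choices give $d=6$ and $d=12$. By Theorem 3 and (3), consistency at the uniform density holds exactly in the following cases.

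| Design (not a point mass) | Order of $k_n$ | General condition | QSSQR | CSSQR |
|---|---|---|---|---|
| Bounded density | $n^{4/3}(\log n)^{2/3}$ | $a\ge3d/8$ | $a\ge9/4$ | $a\ge9/2$ |
| $p_r\asymp2^{-sr}$, $0<s<1$ | $n^{4/(2+s)}$ | $a>(2+s)d/8$ | $a>3(2+s)/4$ | $a>3(2+s)/2$ |
| Has an atom | $n^2$ | $a>d/4$ | $a>3/2$ | $a>3$ |

The logarithm in $k_n$ is what makes the boundary case in the first row consistent.

For example, use quadratic splines with $\pi_k\propto k^{-3}$ for $k\ge3$, and let $Y$ be uniform and independent of $X$. If $X$ is uniform, the posterior uses more knots than there are observations and stays a fixed $L^1$ distance from the truth. If $X$ is first rounded to a fixed grid with at least two points, the same prior selects $k=3$ and is consistent.

The computations of Das and Ghosal use only eight values of $k$ and are not affected. Their weak consistency statement is also compatible with this example, since the rapidly oscillating densities are weakly close to the uniform density.

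## 6 Conclusion

We have found the exact order of the number of knots at which the random B-spline prior becomes indistinguishable from noise. It depends on the design through the energy (2), and it ranges from $n^{4/3}(\log n)^{2/3}$ to $n^2$. Among regular truths, only the uniform density restricts the tail of the prior on $k$. The restriction is most severe when the predictor has a bounded density.

We have not identified the limit law of $M_{n,k}$ when $k\asymp k_n$. Nor have we treated several predictors, or linear splines, for which the bound (12) below fails.

## 7 APPENDIX

### 7.1 Proof of Theorem 1(a)

It suffices to consider sequences of $(n,k,G)$ with $\lambda=\lambda_{n,k}\to0$. Then $k\to\infty$ and $n/k\le Ck^{-1/4}$.

We use the coordinate $v=Ny$ and the inner product $\langle a,b\rangle=\iint ab\,dv\,dG$ on $[0,1]\times\mathbb R$. In Steps 1–5, probabilities refer to the free law. Let $\mathcal F_j$ be generated by the first $j$ pairs of increments, and write $\mathbb E_j$ for the corresponding conditional expectation.

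**Step 1: The density on one strip.** For interior $i$, let $f_i(x,\cdot)$ be the density of (5) when $u$ is uniform. These densities have disjoint supports, up to endpoints. The function
$$H(z)=\Big\{\int_0^1\frac{du}{\sum_sz_sa_s'(u)}\Big\}^{-1}$$
is concave and homogeneous of degree one. With $H^\iota=H(E_i^\iota,\dots,E_{i+m-1}^\iota)$, it follows that
$$\int f_i^2\,dv=\frac1{H(e_i(x),\dots,e_{i+m-1}(x))}\le\frac1{xH^1+(1-x)H^2}.$$
The variables $H^1,H^2$ are independent, and
$$\mathbb P(H^\iota\le w)\le Cw^2.\tag{12}$$
For $m=2$, $H$ is the logarithmic mean, so $H\ge c(\max z)^{3/4}(\min z)^{1/4}$. The region where this last product is at most $w$ has area $2w^2$. For $m\ge3$, the weights $a_0',a_1'$ are bounded below on $[0,1/2]$, and $a_1',a_2'$ are bounded below on $[1/2,1]$. Hence $H\ge c\min(z_0+z_1,z_1+z_2)$, which again gives (12).

We claim that for $A\ge1$,
$$\mathbb P\big(\|f_i\|^2>A\sqrt{kI_k}\big)\le C/(A^2k).\tag{13}$$
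By symmetry suppose $H^2\le H^1$, and let $r=\min(\lfloor\log_2(H^1/H^2)\rfloor,r_k)$. Splitting the integral over $\mathcal D_r$ and applying Cauchy–Schwarz,
$$\|f_i\|^2\le\frac2{H^2}\int\frac{dG(x)}{1+2^rx}\le\frac{C\sqrt{p_r}}{H^2}.$$
The event in (13) thus forces $H^2\le w_r:=C\sqrt{p_r}/(A\sqrt{kI_k})$. If $r<r_k$, it also forces $H^1\le2^{r+1}w_r$. By (12) its probability is at most
$$Cw_{r_k}^2+C\sum_{r<r_k}4^rw_r^4\le\frac{Cp_{r_k}}{A^2kI_k}+\frac{C(\sum_{r\le r_k}2^rp_r)^2}{A^4k^2I_k^2}.$$
Now (3) proves (13).

**Step 2: Martingale differences.** Define
$$\varphi_x(t)=\mathbb E\big(f_i-1_{[S_{i-1}(x),S_i(x)]}\big)(x,S_{i-1}(x)+t).$$
This function vanishes for $t<0$ and integrates to zero. Also $|\varphi_x(t)|\le Ce^{-t/2}$. Indeed, given $u$, the sum in (5) combines $2m$ exponentials with weights at most $1$, one of which is at least $1/4$. Its density is therefore at most $Ce^{-t/2}$.

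Let $q_x$ be the density of $e_1(x)$. Laplace transforms give
$$U_x(t):=\sum_{j\ge1}q_x^{*j}(t)=1-e^{-t/\{x(1-x)\}},\qquad t>0,$$
with $U_x=1$ at $x=0,1$. Set $\chi_x=\varphi_x+\varphi_x*U_x$. Then $\chi_x-q_x*\chi_x=\varphi_x$. Since $\int\varphi_x=0$, we also have $|\chi_x(t)|\le Ce^{-t/2}1\{t\ge0\}$. Put
$$D_i(x,v)=f_i(x,v)-1_{[S_{i-1}(x),S_i(x)]}(v)+\chi_x(v-S_i(x))-\chi_x(v-S_{i-1}(x)).$$
Then $D_i$ is $\mathcal F_{i+m-1}$-measurable and $\mathbb E_{i-1}D_i=0$. So the $D_i$ with $i$ in one residue class modulo $m$ are martingale differences.

The translate $\hat D_i(x,t)=D_i(x,S_{i-1}(x)+t)$ is independent of $\mathcal F_{i-1}$ and vanishes for $t<0$. Let $R_i$ be the sum of the $2m$ increments in (5). Then $f_i(x,\cdot)$ is supported in $S_{i-1}(x)+[0,R_i]$, and
$$|D_i-f_i|(x,S_{i-1}(x)+t)\le Ce^{-(t-R_i)_+/2}.\tag{14}$$
By (12), $\mathbb E(H^\iota)^{-3/2}<\infty$, and also $\mathbb Ee^{3R_i/8}<\infty$. Hölder's inequality gives
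$$\sup_x\mathbb E\int\hat D_i(x,t)^2e^{t/8}\,dt\le C.\tag{15}$$

**Step 3: A good event.** Let $L=\lceil\log^2k\rceil$ and $\ell_0=L^5$. Let $\mathcal G$ be the event that:

- all $E_j^\iota\le L$;
- over every $\ell_0$ consecutive indices, $\sum E_j^\iota\ge\ell_0/2$ and $\sum(E_j^\iota)^2\le3\ell_0$, for $\iota=1,2$;
- $\|f_i\|^2\le A\sqrt{kI_k}$ for every interior $i$.

By (B), (13), and Hoeffding's inequality after truncation at $L$,
$$\Pi_k(\mathcal G^c)\le C/A^2+o(1).$$

Let $\mathcal M=\sum D_i$, summed over one residue class in $m\le i\le i_1$, where $i_1=k/2+O(1)$. Let $\mathcal G'$ be the event that the three conditions hold for the increments up to index $i_1+m-1$. Over the same $i$, define the operator
$$\Sigma=\sum_i\{D_i\otimes D_i+\mathbb E_{i-1}(D_i\otimes D_i)\}.$$

On $\mathcal G'$, an interval of length $\ell\ge\ell_0$ contains $S_{i-1}(x)$ for at most $C\ell$ consecutive values of $i$. The sum of $(1+R_i)^2$ over these is at most $C\ell$. By (14), the quantity
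$$u_i=\int|D_i(x,v)|e^{-|v-z|/\ell}dv\;\Big(1+\int|D_i(x',v')|\,dv'\Big)$$
is at most $C(1+R_i)^2e^{R_i/\ell}e^{-|S_{i-1}(x)-z|/\ell}$. Hence, on $\mathcal G'$,
$$\sum_i(u_i+\mathbb E_{i-1}u_i)\le C\ell\qquad\text{for all }x,x',z\text{ and }\ell\ge\ell_0.\tag{16}$$

We next bound the operator norm of $\Sigma$ on $\mathcal G'$. Disjointness of supports gives $\sum\langle\psi,f_i\rangle^2\le A\sqrt{kI_k}\|\psi\|^2$. By (14), $|D_i-f_i|\le Ce^{-|v-S_{i-1}(x)|/\ell_0}$. Both the sum of this bound over $i$ and its integral over $v$ are at most $C\ell_0$. Cauchy–Schwarz then gives $\sum\langle\psi,D_i-f_i\rangle^2\le C\ell_0^2\|\psi\|^2$. By (15),
$$\mathbb E_{i-1}\langle\psi,D_i\rangle^2\le C\iint\psi^2e^{-|v-S_{i-1}(x)|/8}\,dv\,dG,$$
and these terms sum to at most $C\ell_0\|\psi\|^2$. Since $\sqrt{kI_k}\ge ck^{1/4}$, we conclude that
$$\|\Sigma\|\le\sigma:=CA\sqrt{kI_k}\quad\text{on }\mathcal G'.\tag{17}$$

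**Step 4: A two-point bound.** Let $j\ge1$ and let $z(x)$ be deterministic. Put $D(x,v)=\hat D(x,v-z(x)-S_j(x))$, where $\hat D$ is a copy of $\hat D_i$ independent of $S_j$. We claim that
$$\mathbb E|D(x,v)D(x',v')|\le\frac{C}{\sqrt j\,(1+\sqrt j\,|x-x'|)}\exp\Big\{-\frac{|v-z(x)-j|}{32\sqrt j}\Big\}.\tag{18}$$

Exponential tilting shows that $g_j(s)\le Cj^{-1/2}e^{-|s-j|/(2\sqrt j)}$. The density of $S_j(x)$ obeys the same bound, as one sees by conditioning on the gamma variable with the smaller weight. With (15), this gives
$$\mathbb ED(x,v)^2\le Cj^{-1/2}e^{-|v-z(x)-j|/(16\sqrt j)}.$$
Cauchy–Schwarz proves (18) when $\sqrt j|x-x'|\le1$.

Otherwise, a linear change of variables bounds the joint density of $(S_j(x),S_j(x'))$ at $(s,s')$ by
$$C(j|x-x'|)^{-1}e^{-|s-j|/(2\sqrt j)}.$$
Integrate against this bound, and use $\mathbb E(\int|\hat D(x,t)|e^{t/32}dt)^2\le C$, which follows from (15). This proves (18).

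**Step 5: An exponential moment.** Let $\tilde{\mathcal M},\tilde\Sigma,\tilde{\mathcal G}'$ be objects of the same kind built from an independent walk, possibly reflected by $v\mapsto N-v$. Bounds (16) and (17) are unaffected by reflection. Put $\mathcal E=\mathcal G'\cap\tilde{\mathcal G}'$. We show that
$$\mathbb E\big[e^{\beta\langle\mathcal M,\tilde{\mathcal M}\rangle}1_{\mathcal E}\big]\le2\qquad\text{for }\beta=c/\sigma.\tag{19}$$

The inequality $e^{s-s^2/2}\le1+s+s^2/2$ implies $\mathbb E\exp\{\langle\psi,\mathcal M\rangle-\frac12\langle\psi,\Sigma\psi\rangle\}\le1$ for every $\psi$. Apply this to $2\psi$ and use Cauchy–Schwarz:
$$\mathbb E[e^{\langle\psi,\mathcal M\rangle}1_{\mathcal E}]\le\big(\mathbb E[e^{2\langle\psi,\Sigma\psi\rangle}1_{\mathcal E}]\big)^{1/2}.\tag{20}$$
This remains valid for random $\psi$ independent of the walk defining $\mathcal M$.

Take $\psi=\beta\tilde{\mathcal M}$. Then write
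$$e^{2\beta^2\langle\tilde{\mathcal M},\Sigma\tilde{\mathcal M}\rangle}=\mathbb E_Ze^{2\beta\langle Z,\tilde{\mathcal M}\rangle},$$
where $Z$ is conditionally centered Gaussian with covariance $\Sigma$. Apply (20) to $\tilde{\mathcal M}$ with $\psi=2\beta Z$, and integrate out $Z$. On $\mathcal E$ the eigenvalues of $\Sigma^{1/2}\tilde\Sigma\Sigma^{1/2}$ are at most $\sigma^2$, and $(1-s)^{-1/2}\le e^s$ for $0\le s\le1/2$. So, if $32\beta^2\sigma^2\le1$,
$$\mathbb E[e^{\beta\langle\mathcal M,\tilde{\mathcal M}\rangle}1_{\mathcal E}]\le\big(\mathbb E[e^{16\beta^2\operatorname{tr}(\Sigma\tilde\Sigma)}1_{\mathcal E}]\big)^{1/4}.\tag{21}$$

Fix the second walk in $\tilde{\mathcal G}'$. Put
$$V_i=\langle D_i,\tilde\Sigma D_i\rangle,\qquad W_i=\min(V_i,\sigma^2)+\mathbb E_{i-1}V_i.$$
On $\mathcal G'$ we have $\|D_i\|^2\le\sigma$, and hence $\operatorname{tr}(\Sigma\tilde\Sigma)=\sum W_i$. By (15), $W_i\le C\sigma^2$ always.

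For $i'\ge i+2m$, put $j=i'-i-m$. Use (18) with $z=S_{i+m-1}$, and then (16) for the second walk with $\ell=32\sqrt j+\ell_0$. This gives
$$\mathbb E_{i+m-1}W_{i'}\le2\,\mathbb E_{i+m-1}V_{i'}\le C(1+\ell_0/\sqrt j)I_j.$$
Because $I_j\le\sqrt{k/j}\,I_k$, the sum over $j\le k$ is at most $CkI_k$. Thus
$$\mathbb E_{i+m-1}\sum_{i'\ge i}W_{i'}\le C\sigma^2\qquad\text{for every }i.$$
Expand the power over ordered indices and condition successively, starting from the largest index. This yields $\mathbb E(\sum W_i)^p\le p!\,(C\sigma^2)^p$ for every integer $p\ge1$. Summing the exponential series in (21) proves (19).

**Step 6: The second moment.** Return to $\Pi_k$. Let
$$f^\circ(y|x)=\frac Nk\sum_{i\text{ interior}}f_i(x,Ny),\qquad M^\circ=\int_{\mathcal G}\prod_{l=1}^nf^\circ(Y_l|X_l)\,d\Pi_k.$$
Then $f^\circ\le f$ and $M^\circ\le M_{n,k}$. Choose $A=\lambda^{-1/4}$, so that
$$\mathbb E_0M^\circ=\Pi_k(\mathcal G)\{1-(2m-2)/k\}^n\to1.$$

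Put $h=\sum f_i-1_{[0,N]}$. For two independent draws from $\Pi_k$,
$$\int f^\circ\tilde f^\circ dP_0\le\frac{N^2}{k^2}\Big(1+\frac{\langle h,\tilde h\rangle}N\Big).$$
Therefore
$$\mathbb E_0(M^\circ)^2\le(1+o(1))\,\mathbb E\big[1_{\mathcal G}1_{\tilde{\mathcal G}}\,e^{n\langle h,\tilde h\rangle/N}\big].\tag{22}$$

Apply Step 2 to the interior intervals $i\le i_1=\lfloor N/2\rfloor$, and apply its reflection to the remaining ones. The corrector terms telescope. The subtracted indicators cover $[0,N]$ except for $[0,S_{m-1}]$, $[S_{i_1},S_{i_1+m-1}]$ and $[S_k,N]$. Hence
$$h=\mathcal M_1+\dots+\mathcal M_{2m}+h_0,$$
where each $\mathcal M_p$ is a sum as in Step 3, or its reflection. The remainder $h_0$ consists of four corrector terms and three indicators. On $\mathcal G$, each of these is bounded by a function of the form $Ce^{-|v-z(x)|/\ell_0}$. By (16), the terms of $\langle h,\tilde h\rangle$ involving $h_0$ or $\tilde h_0$ total $O(\ell_0)$, and $n\ell_0/N\to0$.

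Apply Hölder's inequality to the other $4m^2$ terms, with exponent $N\beta/n$. This exponent is at least $c/(A\sqrt\lambda)$, which tends to infinity. Each $\mathcal M_p$, together with its event $\mathcal G'$, uses at most $3N/4$ pairs of increments. By (B) and (19), the expectation in (22) is at most
$$(1+o(1))\,C^{4m^2n/(N\beta)}\to1.$$
Thus $M^\circ\to1$ in $L^2(P_0^n)$. Since $\mathbb E_0(M_{n,k}-M^\circ)=1-\mathbb E_0M^\circ\to0$, part (a) follows. ∎

### 7.2 Proof of Theorem 1(b)

Let $b$ be the largest power of two not exceeding $c_0\min(\lambda_{n,K},K)^{1/5}$, where $c_0$ is a small constant. We may assume that $b$ is large, since otherwise the assertion is trivial. For $0\le r\le r_K$, put $w_r=b\,2^{-r-r_K}$.

Let $\Psi(x,y)$ be the vector of all functions $1_J(x)\psi(y)$, where $r\le r_K$, $J\in\mathcal D_r$, and $\psi$ is an $L^2$-normalized Haar function on a dyadic interval of length $w_r$. Put
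$$\mu_f=\int\Psi\,dP_f,\qquad \Gamma_f=\int\Psi\Psi^\top dP_f.$$
Under $P_0$ the mean is zero and the matrix is diagonal. Its squared Frobenius norm is, by (3),
$$B=\sum_rp_r/w_r\asymp KI_K/b.$$
We show that for $K\le k\le2K$, except with $\Pi_k$-probability $Ce^{-cb}$,
$$|\mu_f|^2\ge c_1B/K\qquad\text{and}\qquad\|\Gamma_f\|_F^2\le b^2B.\tag{23}$$

**The mean.** Fix $r$ and put $\ell=Nw_r$, so that $\ell\ge b$. Divide the first $N/2$ indices into blocks of length $\lceil6\ell\rceil$. Call the block following index $j$ *curved* if
$$|S_{j+i}(x)-S_j(x)-i-\sqrt\ell\,(i/\ell)^2|\le\sqrt\ell/100\qquad(0\le i\le6\ell)$$
for $x=0,1$, and hence for all $x$.

Under the free law the blocks are independent. Each is curved with probability at least $c$, by Donsker's theorem and the full support of Wiener measure. Also $1/w_r\ge2^rb$. By Hoeffding's inequality and (B), except with probability $Ce^{-cb}$, there are at least $c/w_r$ curved blocks for every $r$.

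Doob's inequality for $\exp\{\pm(S_j(1)-S_j(0))/\sqrt K\}$ gives, with the same exceptional probability,
$$\max_{j\le N/2}|S_j(1)-S_j(0)|\le b\sqrt K\le2^r\ell.$$
Thus $S_j(x)$ varies by at most $\ell$ over each $J\in\mathcal D_r$.

On a curved block, inversion gives, for all $x$ and $0\le t\le5$,
$$|\nu_x(S_j(x)+t\ell)-j-t\ell+\sqrt\ell\,t^2|\le\sqrt\ell/50.$$
The intersection over $x\in J$ of the ranges $[S_j(x),S_j(x)+5\ell]$ contains a window $[l\ell,(l+1)\ell]$ with $l$ an integer. Different blocks give different windows. For every $x\in J$,
$$2\nu_x((l+\tfrac12)\ell)-\nu_x(l\ell)-\nu_x((l+1)\ell)\ge(\tfrac12-\tfrac4{50})\sqrt\ell.$$
By (4), the corresponding coordinate of $\mu_f$ is at least $G(J)/(3\sqrt k)$. Summing the squares over blocks, $J$ and $r$ proves the first bound in (23).

**The matrix.** Let $\bar f$ be $f$ averaged in $y$ over the dyadic intervals of length $w_{r_K}/2$. On these intervals $\Psi$ is constant in $y$, so
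$$\|\Gamma_f\|_F^2=\iint\{\Psi(z)^\top\Psi(z')\}^2\,\bar f(z)\bar f(z')\,dP_0(z)\,dP_0(z').$$

Under the free law, a fixed interval of length $\ell'\ge1$ contains more than $t\ell'$ of the points $S_j(x)$ with probability at most $Ce^{-ct}$. This follows by stopping at the first such point and using $\mathbb Ee^{-e_1(x)}\le1/2$. Apply (B) to each half of the walk, using reflection for the second half. With (4), this gives $\|\bar f(z)\|_{L^p(\Pi_k)}\le Cp$ for all $z$ and $p\ge1$.

By Minkowski's inequality, $\|\Gamma_f\|_F^2$ has $L^p(\Pi_k)$-norm at most $Cp^2B$. Markov's inequality with $p=cb$ proves the second bound in (23).

**The test.** Split the sample into $b$ groups of size $n'=\lfloor n/b\rfloor$. In each group, let $T$ be the average of $\Psi(X_i,Y_i)^\top\Psi(X_j,Y_j)$ over pairs $i\ne j$. Under $P_f$, its mean is $|\mu_f|^2$, and Hoeffding's variance formula gives
$$\operatorname{Var}T\le\frac4{n'}\|\Gamma_f\|_F|\mu_f|^2+\frac4{n'^2}\|\Gamma_f\|_F^2.$$

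Let a group reject when $T>c_1B/(2K)$. Under $P_0$, and under every $f$ satisfying (23), Chebyshev's inequality bounds the error probability by $C(\varepsilon+\varepsilon^2)$, where
$$\varepsilon=\frac{bK}{n'\sqrt B}\le C\,b^{5/2}\lambda_{n,K}^{-1/2}.$$
For small $c_0$ the error probability is at most $1/4$.

Let $\mathcal R$ be the event that a majority of the groups reject. Given $f$ the groups are independent, so both errors are at most $e^{-cb}$. Finally,
$$\mathbb E_0[M_{n,k}1_{\mathcal R^c}]=\int P_f^n(\mathcal R^c)\,d\Pi_k\le Ce^{-cb}.\qquad∎$$
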